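# How Many Negatives Does Contrastive Learning Need? A Tight Threshold for the Global Contrastive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning usually relies on very large batches. Modified losses, moving averages, persistent Markov chains and hard negative mining have all been proposed to avoid them. We determine how far any such method can go. Consider $n$ examples with unit embeddings in $\mathbb R^d$ at inverse temperature $\beta\le n^{o(1)}$. An algorithm accesses the encoders through pairwise similarities and their derivatives, with unlimited memory, computation and adaptivity. We prove that, to find an approximate stationary point of the global contrastive loss, it is necessary and sufficient to allow $\min\{n,d,e^{\beta}\}\cdot n^{\pm o(1)}$ comparisons per example. For a shared high-dimensional encoder and a budget of $K<e^\beta\le n$ comparisons, the optimal excess loss is $\beta-\log K\pm O(\sqrt{\log n})$, and plain InfoNCE attains it. In single-pass training on large datasets, the critical batch size is $e^{\beta}/(\log n)^{\Theta(1)}$ for a shared encoder and $e^{2\beta}/(\log n)^{\Theta(1)}$ for two encoders.

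## 1 Introduction

Contrastive pre-training teaches an encoder to score each positive pair above many negative pairs. It underlies SimCLR (Chen et al., 2020) and CLIP (Radford et al., 2021), both of which use batches of thousands of examples. Much subsequent work asks whether a better loss or optimizer can do the same job with few negatives.

Formally, example $i\in[n]$ is a positive pair with unit embeddings $\phi_i(\theta),\psi_i(\theta)\in\mathbb R^d$, where $\theta\in\mathbb R^p$ and $n\ge3$. It has a known negative set $N_i\subseteq[n]\setminus\{i\}$ of size $m\ge n-2$. For $\beta\ge1$, define the logits $f_{ij}=\beta\phi_i^\top\psi_j$. The global contrastive loss (Yuan et al., 2022) is, up to an additive constant,

$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big[-f_{ii}(\theta)+\log Z_i(\theta)\big],\qquad Z_i=\frac1m\sum_{j\in N_i}e^{f_{ij}}. \tag{1}
$$

The InfoNCE loss $\mathcal L_K$ (Oord et al., 2018) replaces $\log Z_i$ by $\mathbb E\log\hat Z_i$, where $\hat Z_i$ averages over $K$ independent uniform negatives.

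We call an instance *symmetric* if $\psi_{\sigma(i)}\equiv\phi_i$ for some permutation $\sigma$. SimCLR is symmetric when each pair of views is listed in both orders. CLIP, which has two encoders, need not be.

**Challenges in Using Few Negatives.** The gradient of (1) is

$$
\nabla\mathcal L=\frac1n\sum_i(g_i-\nabla f_{ii}),\qquad g_i=\sum_{j\in N_i}p_{ij}\nabla f_{ij},\qquad p_{ij}=\frac{e^{f_{ij}}}{mZ_i}. \tag{2}
$$

An in-batch softmax gives a biased estimate of $g_i$. SogCLR (Yuan et al., 2022) reduces the bias with a moving average of $Z_i$. EMC² (Yau et al., 2024) keeps a Metropolis–Hastings chain for each anchor and converges at rate $O(1/\sqrt T)$ for every batch size. The constants in these guarantees grow with $n$ and exponentially with $\beta$.

This leaves open whether some method can succeed while each example meets only a few others. Counting alone does not answer the question. A hard negative may be rare for each anchor, yet a large dataset reveals many of them in total. An algorithm could pool this evidence to remove the bias, or use it to guide a search.

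| Setting | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Any algorithm | comparisons per example | $\kappa\, e^{-O(\sqrt{\log n})}$ | $\kappa\,(\beta\log n)^{O(1)}$ |
| Single pass, symmetric | batch size | $e^{\beta}/(\log n)^{O(1)}$ | $O(e^{\beta}\log\log n/\log n)$ |
| Single pass, two encoders | batch size | $e^{2\beta}/(\log n)^{O(1)}$ | $O(e^{2\beta}\log\log n/\log n)$ |
| $K\le e^\beta$ comparisons, symmetric | excess loss | $\beta-\log K-O(\sqrt{\log n})$ | $\beta-\log K+O(\log 2\beta)$ |

*Table 1: Results at constant accuracy, with $\kappa=\min\{n,d,e^\beta\}$. Theorems 3.6, 4.1 and 4.2 give the parameter ranges.*

**Contributions.**

- We prove a lower bound on comparisons per example for every loss, optimizer and mining rule based on similarities. For SimCLR, SogCLR and EMC², it says that negatives per step times epochs must reach $\kappa$, up to logarithmic factors.
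- We match the bound. For two encoders this uses a Metropolis–Hastings proposal that lowers the worst-case mixing time from order $e^{2\beta}$ to order $e^\beta$.
- We locate the critical batch size of single-pass training, and determine the loss that is unavoidable below the threshold.

Section 2 introduces the model and two samplers. Section 3 gives the main theorem, and Section 4 treats mini-batch pre-training. All proofs are in the appendices.

**Related Works.** The $\log K$ ceiling of InfoNCE (Oord et al., 2018; Poole et al., 2019) concerns one estimator, and later losses were designed to escape it (Chen et al., 2021). Cho et al. (2023) compare mini-batch and full-batch optima of the standard loss. McAllester and Stratos (2020) limit all distribution-free lower bounds on mutual information, but in terms of the total sample size. Lin et al. (2025) show that sampled softmax estimators must be biased. Hu et al. (2020) give lower bounds for oracles with a prescribed bias, and Wei et al. (2026) give one for a family of methods that estimate a log-partition function. We know of no earlier lower bound on negatives per example that allows arbitrary pooling and adaptive mining.

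Several of our tools are borrowed. Matching collision moments is standard in support size and entropy estimation (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2016). Those bounds concern samples too small to reveal the class frequencies. Our dataset can be far larger, so we need exact matching and control of adaptive queries. For these we adapt the Bernstein–Szegő construction (Szegő, 1939) and the polymer expansion for colorings (Penrose, 1967; Sokal, 2001). Section 2.3 uses the extrapolation idea behind unseen-species estimators (Good and Toulmin, 1956; Orlitsky et al., 2016).

## 2 Access Model and Proposed Samplers

### 2.1 Comparisons and Width

A *comparison* of examples $i$ and $j$ returns the entire functions

$$
(\theta,\theta')\mapsto u(\theta)^\top v(\theta'),\qquad u\in\{\phi_i,\psi_i\},\quad v\in\{\phi_j,\psi_j\}.
$$

It therefore reveals all gradients, as well as similarities to stale or momentum embeddings. Self-comparisons are free. A randomized algorithm learns about the encoders only through comparisons and is otherwise unrestricted.

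An algorithm has **width** $K$ if it compares each example with at most $K$ others. It is **nonadaptive** if the set of compared pairs does not depend on the answers. It is **single-pass** with batch size $B$ if it fixes disjoint batches of size at most $B$ in advance and compares only within them.

Training for $E$ epochs with shuffled batches of size $B$ is nonadaptive with width $EB$, whatever loss and per-example state are used. EMC² with $R$ uniform proposals per visit is also nonadaptive, since its retained negative has already been compared with the anchor. Its width is $O(ER+\log n)$ with high probability.

Width is a maximum over examples, and it does not measure running time. A method that scores an anchor against a full cache has width about $n$. Methods that feed embedding coordinates to an auxiliary model are outside this setting.

### 2.2 Negative Sampling via a Self-Repelling Proposal

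With a uniform proposal, the ratio of target to proposal can be close to $e^{2\beta}$. This happens when a few negatives point away from all the others. We therefore tilt the proposal away from its own mean.

Fix $\theta$ and $i$. For $u\in\mathbb R^{N_i}$, let

$$
\Pi(u)_j=\tfrac1m\min\{e^\beta,\lambda e^{-\beta u_j}\},
$$

with $\lambda$ chosen so that the entries sum to one. We seek $\pi=\Pi(u)$ with $u_j\approx\psi_j^\top\sum_l\pi_l\psi_l$. The cap $e^\beta/m$ prevents any example from being used too often while $\pi$ is computed.

> **Algorithm 1: One negative for anchor $i$, with accuracy $\delta$.**
>
> 1. Let $\nu_0$ be uniform on $N_i$. Set $\alpha=1/(2\beta)$, $k_*=\lceil2\beta\log(12\beta^2)\rceil$ and $s=\lceil72\beta^6\log(6n(k_*+1)/\delta)\rceil$.
> 2. For $k=0,\dots,k_*$:
>    - For each $j\in N_i$, draw $s$ independent indices from $\nu_k$. If some index is drawn more than $2se^\beta$ times in this round, return an arbitrary negative.
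>    - Let $u^k_j$ be the average of $\psi_j^\top\psi_l$ over the indices $l$ drawn for $j$.
>    - Set $\pi_k=\Pi(u^k)$ and $\nu_{k+1}=(1-\alpha)\nu_k+\alpha\pi_k$.
> 3. Run $\lceil e^{\beta+2}\log(2/\delta)\rceil$ Metropolis–Hastings steps with target $p_{i\cdot}$ and independent proposals from $\pi_{k_*}$. Return the last state.

### 2.3 A Rank-Weighted Estimator

Our second method uses uniform negatives only. Fix $B>0$, $t\ge1$ and an integer $k\ge0$. Draw a Poisson$(B)$ number of independent uniform negatives. Give each drawn $j$ an independent exponential clock of rate $e^{f_{ij}}$, and list them as $j_0,j_1,\dots$ in order of ringing. Estimate $g_i$ by

$$
\hat g_i=\sum_{r=0}^kc_r\nabla f_{ij_r},\qquad c_r=(-1)^r\sum_{l=r}^k\binom lr(1-1/t)^l, \tag{3}
$$

where missing terms are zero and $0^0=1$. For $t=1$ and $k=0$, this samples from the in-batch softmax. For larger $k$, the signed weights imitate a batch $t$ times as large.

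## 3 Complexity Analysis

We first analyze the samplers, then construct datasets that narrow algorithms cannot distinguish, and finally state the main theorem.

**Assumption 3.1.** Each $f_{ij}$ is twice differentiable, with $\|\nabla f_{ij}\|\le1$ and $\|\nabla^2f_{ij}\|\le1$.

This only fixes the unit of $\theta$. If similarities are $L_P$-Lipschitz and $L_H$-smooth, as in Yau et al. (2024), rescale $\theta$ by $\max\{\beta L_P,\sqrt{\beta L_H}\}$. An algorithm is *$\epsilon$-accurate* on a class if its output satisfies $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ on every instance of the class obeying Assumption 3.1. Throughout, $C$ denotes a sufficiently large absolute constant.

### 3.1 Analysis of the Samplers

**Lemma 3.2.** *For $\delta\in(0,1/2)$, the output of Algorithm 1 is within total variation $\delta$ of $p_{i\cdot}$. Its width is at most $e^\beta(\beta\log(n/\delta))^C$.*

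**Lemma 3.3.** *The estimator (3) satisfies $\|\hat g_i\|\le2^{k+1}-1$ and*

$$
\|\mathbb E\hat g_i-g_i\|\le\sqrt t\,(1-1/t)^{k+1}+2\min\Big\{1,\frac{e^\beta}{tBZ_i}\Big\}.
$$

The proofs are in Appendices A and B.

### 3.2 Indistinguishable Datasets

In our hard instances each example has a hidden class, and a comparison reveals whether two classes agree. The gradient depends on the size of a typical class. The next lemma shows that a small fraction of the data can hide this size from every low-order collision statistic.

**Lemma 3.4.** *Let $J\ge2$ be an integer and $\eta\in(0,1/2]$. For each integer $R\ge3J^6/\eta^2$, there is a probability vector $q^R$ with $R$ "ordinary" entries equal to $(1-\eta)/R$ and $2J+1$ "exceptional" entries of total mass $\eta$, such that $\sum_c(q^R_c)^k$ does not depend on $R$ for $1\le k\le J$.*

See Appendix C for the proof. To apply the lemma at width $K$, put

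$$
S=\begin{cases}2^{\lceil2\sqrt{\log_2n}\rceil}&\text{in general},\\ 1+\lceil\log_2n\rceil&\text{for nonadaptive algorithms},\end{cases}\qquad J=S\lceil\log_2n\rceil,\qquad M=100KS. \tag{4}
$$

**Lemma 3.5.** *Let $n\ge4$, and let $q,q'$ be finite probability vectors with equal power sums up to degree $J$. Split each class into $M$ equal parts, and draw $c_1,\dots,c_n$ independently from one of the two resulting laws. Suppose an algorithm of width $K$ asks queries of the form "is $c_i=c_j$?". Then its two transcript distributions are within total variation $2/n$.*

The proof, in Appendix D, has two parts. Even an adaptive search cannot assemble $S$ members of one class. Moreover, the negative answers, which may number about $nK$, reveal almost nothing beyond the first $J$ power sums.

### 3.3 The Critical Width

> **Theorem 3.6.** *Let $\kappa=\min\{n,d,e^\beta\}$.*
>
> *(a) Suppose an algorithm has width $1\le K\le\kappa e^{-C\sqrt{\log n}}$, or is nonadaptive with width $1\le K\le\kappa/(\log n)^C$. Then there is an instance with $p=1$ and $\phi_i\equiv\psi_i$, obeying Assumption 3.1, on which*
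> $$\mathbb P\big(\|\nabla\mathcal L(\hat\theta)\|>1/4\big)\ge2/5.$$
> *In particular, the algorithm is not $\epsilon$-accurate for any $\epsilon\le1/7$.*
>
> *(b) For every $\epsilon\in(0,1/7]$, some algorithm of width at most $\kappa(\beta\epsilon^{-1}\log n)^C$ is $\epsilon$-accurate on all instances.*

Appendix E contains the proof. For fixed $\epsilon$ and $\beta\le n^{o(1)}$, the critical width is thus $\kappa n^{\pm o(1)}$, both for symmetric instances and in general.

The term $d$ appears because exact inner products allow the embeddings to be reconstructed, and it depends on that exactness. Suppose reported logits and their first derivatives may err by $\delta\le1/100$. Then (a) holds with $\kappa=\min\{n,e^\beta\}$ in dimension $O(\beta^2\delta^{-2}\log n)$, with $1/5$ in place of $1/4$. This is also proved in Appendix E.

**Corollary 3.7.** *Suppose a $(1/7)$-accurate method runs for at most $E$ epochs and compares examples only within shuffled batches of size $B$. Then $EB\ge\kappa/(\log n)^C$. If $B\le\kappa/(2(\log n)^C)$, it needs $\Omega\big(n\kappa/(B^2(\log n)^C)\big)$ iterations.*

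This follows from (a) with $K=EB$. In contrast, on symmetric instances with $n\ge64e^\beta/\epsilon$, an in-batch softmax with $O(e^\beta/\epsilon^2)$ negatives needs only $O(\beta/\epsilon^4)$ iterations (Appendix F). So the dependence on dataset size in small-batch guarantees is unavoidable, and it disappears at the critical batch size.

## 4 Consequences for Mini-Batch Pre-Training

### 4.1 Effect of the Number of Encoders

With mining, one encoder and two encoders have the same threshold. In a single pass they differ quadratically.

**Theorem 4.1.** *Fix $\epsilon\in(0,1/7]$. Let $\beta$ be large enough in terms of $\epsilon$, and let $e^{5\beta}\le n\le\exp(e^{\beta/3})$. The least batch size $B^\star$ of an $\epsilon$-accurate single-pass algorithm satisfies*

$$
\frac{e^{\chi\beta}}{(\log n)^C}\le B^\star\le\frac{C}{\epsilon^2}\cdot\frac{e^{\chi\beta}\log\log n}{\log n}.
$$

*Here $\chi=1$ for symmetric instances with $d\ge e^\beta$, and $\chi=2$ for general instances with $d\ge(\log n)^C$.*

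See Appendix F. The two-encoder lower bound holds in polylogarithmic dimension with exact answers. The upper bound uses (3), and it shows that the logarithmic slack in Theorem 3.6(a) cannot be replaced by a constant.

### 4.2 Comparison to InfoNCE

Below the threshold, we can ask how much loss must be given up.

**Theorem 4.2.** *Let $e^\beta\le n$.*

*(a) For every algorithm of width $K\ge1$, there is a symmetric instance with $d\le2n$ and two candidate encoders $\theta\in\{0,1\}$ on which, with probability at least $2/5$,*

$$
\mathcal L(\hat\theta)-\min_\theta\mathcal L(\theta)\ge\beta-\log K-C\sqrt{\log n}.
$$

*For nonadaptive algorithms, $\sqrt{\log n}$ can be replaced by $\log\log n$.*

*(b) If $K\ge\beta^3$, then on every symmetric instance and at every $\theta$,*

$$
0\le\mathcal L(\theta)-\mathcal L_K(\theta)\le(\beta-\log K)_++3\log\beta+22.
$$

See Appendix G. The right side of (b) also bounds the excess loss of any minimizer of $\mathcal L_K$. Drawing $K$ negatives once per anchor has width $O(K+\log n)$ with high probability. By Hoeffding's inequality, it estimates $\mathcal L_K$ over a finite parameter set $\Theta$ to within $O(\beta\sqrt{\log(2|\Theta|)/n})$. In the worst case, therefore, no similarity-based method improves on InfoNCE by more than $O(\sqrt{\log n})$ nats.

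## 5 Conclusion

Optimizing the global contrastive loss from similarities requires width $\min\{n,d,e^\beta\}$ up to lower-order factors, and this width suffices. Per-example memory can spread the comparisons over epochs, but cannot remove them. These are asymptotic worst-case statements, and particular datasets may be much easier. The exact lower-order factors remain open. So does the threshold for nonadaptive multi-epoch training with two encoders, which in high dimension lies between roughly $e^\beta$ and $e^{2\beta}$.

## References

- Chen, J., et al. (2021). Simpler, faster, stronger: Breaking the log-K curse on contrastive learners with FlatNCE. arXiv:2107.01152.
- Chen, T., Kornblith, S., Norouzi, M., Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Cho, J., et al. (2023). Mini-batch optimization of contrastive loss. arXiv:2307.05906.
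- Good, I. J., Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
- Hu, Y., Zhang, S., Chen, X., He, N. (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.
- Lin, L.-C., et al. (2025). Sampled estimators for softmax must be biased. *NeurIPS*.
- McAllester, D., Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Mengersen, K. L., Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*
- Oord, A. van den, Li, Y., Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Orlitsky, A., Suresh, A. T., Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*.
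- Poole, B., et al. (2019). On variational bounds of mutual information. *ICML*.
- Radford, A., et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Raskhodnikova, S., Ron, D., Shpilka, A., Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*
- Sokal, A. D. (2001). Bounds on the complex zeros of (di)chromatic polynomials and Potts-model partition functions. *Combin. Probab. Comput.*
- Szegő, G. (1939). *Orthogonal Polynomials*. AMS.
- Valiant, G., Valiant, P. (2011). Estimating the unseen. *STOC*.
- Wei, X., Zhou, L., Wang, B., Lin, C.-J., Yang, T. (2026). A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877.
- Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
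- Yau, C.-Y., Wai, H.-T., Raman, P., Sarkar, S., Hong, M. (2024). EMC²: Efficient MCMC negative sampling for contrastive learning with global convergence. arXiv:2404.10575.
- Yuan, Z., et al. (2022). Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. *ICML*.

## A Proof of Lemma 3.2

Write $\bar\psi(\pi)=\sum_j\pi_j\psi_j$.

**An approximate fixed point dominates the target.** Suppose that $\pi=\Pi(u)$, $v=\bar\psi(\pi)$ and

$$
|u_j-\psi_j^\top v|\le1/\beta\quad\text{for all }j. \tag{5}
$$

We claim that $p_{ij}\le e^{\beta+2}\pi_j$. If $\pi_j=e^\beta/m$, this follows from $p_{ij}\le e^{2\beta}/m$. Otherwise $m\pi_j=\lambda e^{-\beta u_j}$. Every $l$ satisfies $\lambda/m\ge\pi_le^{\beta u_l}$, so Jensen's inequality gives

$$
\lambda Z_i\ge\sum_l\pi_le^{\beta u_l+\beta\phi_i^\top\psi_l}\ge e^{\beta(\phi_i+v)^\top v-1}.
$$

Hence $p_{ij}/\pi_j\le\exp\big(\beta(\phi_i+v)^\top(\psi_j-v)+2\big)$. The claim follows from $x^\top y\le\|x+y\|^2/4$ and $\|\phi_i+\psi_j\|\le2$.

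**The iteration reaches such a point.** The vector $\Pi(u)$ minimizes $\beta u^\top\pi+\sum_j\pi_j\log\pi_j$ over probability vectors bounded by $e^\beta/m$. Adding the optimality conditions for $u$ and $u'$ and applying Pinsker's inequality gives

$$
\beta(u-u')^\top\big(\Pi(u')-\Pi(u)\big)\ge\|\Pi(u)-\Pi(u')\|_1^2. \tag{6}
$$

In particular, $\|\Pi(u)-\Pi(u')\|_1\le\beta\|u-u'\|_\infty$.

Let $\Phi(v)=\bar\psi(\Pi((\psi_j^\top v)_j))$. By (6), $\Phi$ is $\beta$-Lipschitz and

$$
(v-v')^\top(\Phi(v)-\Phi(v'))\le-\|\Phi(v)-\Phi(v')\|^2/\beta.
$$

Since $\alpha\le2(1-\alpha)/\beta$, expanding the square shows that $v\mapsto(1-\alpha)v+\alpha\Phi(v)$ is a $(1-\alpha)$-contraction. Its fixed point $v^*=\Phi(v^*)$ has norm at most one.

Put $v_k=\bar\psi(\nu_k)$ and $\zeta=1/(6\beta^3)$. Each $\nu_k$ is bounded by $e^\beta/m$, so each index is drawn at most $se^\beta$ times per round in expectation. By the Hoeffding and Chernoff bounds, with probability at least $1-\delta/2$ there is no early return and $|u_j^k-\psi_j^\top v_k|\le\zeta$ for all $j,k$. On this event,

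$$
\|v_{k+1}-v^*\|\le(1-\alpha)\|v_k-v^*\|+\alpha\beta\zeta.
$$

At $k=k_*$ we obtain $\|v_k-v^*\|\le2e^{-\alpha k}+\beta\zeta\le2\beta\zeta$. Therefore

$$
\|\bar\psi(\pi_k)-v_k\|\le\beta\zeta+(\beta+1)2\beta\zeta\le5\beta^2\zeta,
$$

and (5) holds because $6\beta^2\zeta=1/\beta$.

**Mixing and width.** As in Mengersen and Tweedie (1996), the chain moves from $j$ to $l$ with probability at least $p_{il}\min\{\pi_l/p_{il},\pi_j/p_{ij}\}\ge e^{-\beta-2}p_{il}$. Step 3 therefore leaves total variation at most $\delta/2$. The width is at most $(k_*+1)(s+2se^\beta)$ plus the length of the chain plus one. ∎

## B Proof of Lemma 3.3

The norm bound follows from $\sum_r|c_r|\le\sum_{l\le k}2^l$.

Let $w_j=e^{f_{ij}}\le e^\beta$ and $F(s)=\frac1m\sum_j(1-e^{-sw_j})$. The map $s\mapsto x=BF(s)$ turns the ringing times into a unit-rate Poisson process on $[0,B)$. Given the times, the index at time $s$ has law proportional to $p_{ij}e^{-sw_j}$. This law dominates $e^{-se^\beta}p_{i\cdot}$, so it is within total variation $1-e^{-se^\beta}$ of $p_{i\cdot}$. By concavity of $w\mapsto1-e^{-sw}$, that distance is at most $e^\beta F(s)/Z_i$.

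Let $G(x)$ be the conditional mean of $\nabla f_{ij}$ at position $x<B$, and set $G(x)=0$ for $x\ge B$. Then

$$
\|G(x)\|\le1,\qquad\|G(x)-g_i\|\le2\min\{1,xe^\beta/(BZ_i)\}. \tag{7}
$$

The point of rank $r$ has density $e^{-x}x^r/r!$ on $[0,B)$. With $z=1-1/t$, it follows that

$$
\mathbb E\hat g_i=\int_0^\infty G(x)e^{-x}\sum_{l=0}^kz^lL_l(x)\,dx,
$$

where $L_l(x)=\sum_r\binom lr(-x)^r/r!$ are the Laguerre polynomials. They are orthonormal under $e^{-x}dx$, and $\sum_{l\ge0}z^lL_l(x)=te^{-(t-1)x}$ (Szegő, 1939).

By Cauchy–Schwarz, completing the series changes the integral by at most $z^{k+1}/\sqrt{1-z^2}\le\sqrt t\,z^{k+1}$. The completed integral is $\int G(x)te^{-tx}dx$, and (7) bounds its distance from $g_i$ as claimed. ∎

## C Proof of Lemma 3.4

Put $N=2J+1$, $h=2\eta/N$ and $\rho=(1-\eta)/R\le h$. For a polynomial $F$, define

$$
\Lambda(F)=R\,[F(\rho)-F(0)-\rho F'(0)].
$$

Then $\Lambda(1)=\Lambda(x)=0$ and $\Lambda(x^k)=R\rho^k$ for $k\ge2$.

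Let $F_k(x)=T_k(1-2x/h)$, where $T_k$ is the Chebyshev polynomial, and let $b_k=\Lambda(F_k)$. Since $|T_k''|\le k^4/3$ on $[-1,1]$, Taylor's theorem gives $|b_k|\le2k^4/(3Rh^2)$. Thus

$$
\sum_{k=1}^J\frac{|b_k|}k\le\frac{3J^6}{2R\eta^2}\le\frac12.
$$

Let $g$ be the degree-$J$ Taylor polynomial of $\exp(\sum_{k=1}^Jb_kz^k/k)$. On the closed unit disc, $|g-1|\le e^{1/2}-1<1$, so $g$ has no zero there. Consider the degree-$N$ polynomial

$$
Q(z)=g(z)+z^Ng(1/z).
$$

The ratio $z^Ng(1/z)/g(z)$ is holomorphic on the disc, vanishes at zero, and has modulus one on the circle. Its modulus is therefore below one inside, so $Q$ has no zero inside. Since $Q(z)=z^NQ(1/z)$ and $Q(0)=1$, we can write $Q(z)=\prod_{l=1}^N(1-e^{\mathrm it_l}z)$ with real $t_l$.

Also $Q=g+O(z^{J+1})$. Comparing coefficients of $\log Q$ gives $\sum_l\cos(kt_l)=-b_k$ for $1\le k\le J$. Set $x_l=h(1-\cos t_l)/2\ge0$. The linear functional

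$$
F\mapsto\sum_lF(x_l)+\Lambda(F)
$$

equals $N$ on $F_0$ and vanishes on $F_1,\dots,F_J$. Hence it is independent of $R$ on all polynomials of degree at most $J$.

Taking $F=x$ gives $\sum_lx_l=Nh/2=\eta$. Taking $F=x^k$ for $2\le k\le J$ shows that $\sum_lx_l^k+R\rho^k$ is independent of $R$. The vector $q^R=(x_1,\dots,x_N,\rho,\dots,\rho)$ has the required properties. ∎

## D Proof of Lemma 3.5

Fix the algorithm's random seed. Let $\mu$ be either split law and let $P_s=\sum_c\mu_c^s$. The numbers $P_1,\dots,P_J$ are the same for both laws.

Call the connected components of the "equal" answers *groups*. We may assume that no query is repeated or lies inside a group. Say the run *overflows* when a group first reaches size at least $S$, and stop it there.

Before overflow, let $H$ be the simple graph on groups whose edges record "unequal" answers. Its degree is at most $KS=M/100$. For a group $v$ of size $s_v$, define its *tilted law* by $\mu_c^{s_v}/P_{s_v}$. Each class has $M$ copies, so this law has atoms of size at most $1/M$.

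Given the transcript, the group labels are independent tilted labels conditioned to color $H$ properly. Given also the labels of all other groups, $v$ must avoid at most $M/100$ labels. Each new query is therefore answered "equal" with conditional probability at most $2/M$.

We will use the fact that a graph of degree at most $\Delta$ has at most $(4\Delta)^\ell$ subtrees with $\ell$ edges through a given vertex. Indeed, there are at most $4^\ell$ rooted plane trees, and each has at most $\Delta^\ell$ embeddings.

**Step 1: overflow has probability at most $1/n$.** For a nonadaptive algorithm, overflow requires a monochromatic subtree on $S$ vertices of the query graph. This has probability at most $n(4K/M)^{S-1}\le1/n$.

In general, write $S=2^k$. A group has *level* $j$ if its size lies in $[2^j,2^{j+1})$. Let $A_0=n$. For $j\ge1$, let $A_j$ count the merges of two groups smaller than $2^j$ into one of size at least $2^j$.

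Two level-$j$ groups leave that level when they merge. So the level-$j$ groups that ever occur form at most $A_j$ nested chains, each covering fewer than $2^{j+1}$ examples. Consequently, at most $2^{j+1}KA_j$ queries touch a group while it has level $j$. Every merge counted by $A_{j+1}$ comes from such a query, so

$$
\mathbb EA_{j+1}\le\frac2M\,2^{j+1}K\,\mathbb EA_j\le2^{j-k}\,\mathbb EA_j.
$$

The overflow probability is at most $\mathbb EA_k\le n2^{-k(k+1)/2}\le1/n$.

**Step 2: other transcripts have nearly equal probabilities.** Fix a complete transcript without overflow, with set of groups $V$. For $U\subseteq V$, let $\Xi(U)$ be the probability that independent tilted labels color $H[U]$ properly. The transcript has probability $\Xi(V)\prod_vP_{s_v}$, and the product is the same under both laws.

For $v\in U$, set $r(U,v)=\Xi(U)/\Xi(U\setminus v)$. This is the conditional probability that $v$ avoids its neighbors' labels, so it lies in $[1/2,1]$. For $W\subseteq V$, the probability that all tilted labels in $W$ coincide is

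$$
\omega(W)=\frac{P_{\sum_{v\in W}s_v}}{\prod_{v\in W}P_{s_v}}\le M^{1-|W|}.
$$

It is the same under both laws when $|W|\le t:=\lceil\log_2n\rceil$.

Apply inclusion–exclusion over the edges of $H[U]$, and collect terms by the component $W$ containing $v$. This gives

$$
r(U,v)=1+\sum_{\substack{v\in W\subseteq U\\|W|\ge2}}a(W)\,\omega(W)\,\frac{\Xi(U\setminus W)}{\Xi(U\setminus v)}. \tag{8}
$$

Here $a(W)=\sum_A(-1)^{|A|}$, summed over the connected spanning edge sets of $H[W]$. By deletion and contraction, $|a(W)|$ is at most the number of spanning trees of $H[W]$ (Penrose's inequality). The subtree count then gives

$$
\sum_{W\ni v,\ |W|=\ell+1}|a(W)|M^{-\ell}\le25^{-\ell}.
$$

Let $\delta$ be the largest difference between the values of $r(U,v)$ under the two laws. When $|W|=\ell+1$, the last ratio in (8) is a product of $\ell$ reciprocals of such values. It is at most $2^\ell$, and it differs between the laws by at most $\ell2^{\ell+1}\delta$. Subtracting the two versions of (8) yields

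$$
\delta\le\delta\sum_{\ell\ge1}2\ell(2/25)^\ell+\sum_{\ell\ge t}(2/25)^\ell.
$$

The first sum is below $1/5$, so $\delta\le2\cdot8^{-t}\le2n^{-3}$.

Since $\Xi(V)$ is a product of at most $n$ values of $r$, the ratio of the two transcript probabilities is at least $(1-2\delta)^n\ge1-4/n^2$. With Step 1, the total variation is at most $1/n+4/n^2\le2/n$. ∎

## E Proof of Theorem 3.6

All our lower bounds take $N_i=[n]\setminus\{i\}$. They use the elementary inequality

$$
\mathbb E\frac1{1+X}\le\frac1{(N+1)\rho}\qquad\text{for }X\sim\mathrm{Bin}(N,\rho). \tag{9}
$$

**The hard instances.** Take $S,J,M$ from (4), and set

$$
\eta=10^{-4},\qquad R_1=\lceil3J^6/\eta^2\rceil,\qquad R_0=R_1/\eta^2,\qquad\Gamma=MR_1,\qquad e^{a_0}=\Gamma/\eta.
$$

Draw the classes $c_i$ as in Lemma 3.5, from $q^{R_0}$ (the *fine* case) or $q^{R_1}$ (the *coarse* case). Independently, draw uniform tags $\tau_i\in[1/\eta]$ and reveal them to the algorithm. Define

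$$
a(\theta)=a_0+\frac{\sin\theta-\cos\theta}{\sqrt2},\qquad b(\theta)=1+\frac{\cos\theta}{\sqrt2},
$$

$$
\phi_i=\psi_i=\beta^{-1/2}\Big(\sqrt{\beta-a-b}\;e_0+\sqrt a\;e_{c_i}+\sqrt b\;e'_{\tau_i}\Big),
$$

with orthonormal basis vectors.

We have $\Gamma=O(KS^7\log^6n)$. For large $C$, the hypothesis on $K$ thus makes $\kappa/\Gamma$ exceed any prescribed constant. Hence the $O(\Gamma)$ basis vectors fit in $\mathbb R^d$, and $\beta\ge a_0+2$ and $n-1\ge e^{a_0}$.

The logits are

$$
f_{ij}=\beta-a\,\mathbf 1[c_i\ne c_j]-b\,\mathbf 1[\tau_i\ne\tau_j].
$$

The oscillating parts of $a$, $b$ and $a+b$ have amplitude at most one, so Assumption 3.1 holds. Given the tags, a comparison reveals only whether $c_i=c_j$. By Lemma 3.5, the two laws of $\hat\theta$ are within total variation $2/n$.

**The two gradients.** Let $\bar p_{ij}\propto e^{a_0\mathbf 1[c_i=c_j]}$ be normalized over $j\ne i$. For every $\theta$, we have $p_{ij}(\theta)\le e^3\bar p_{ij}$. Call $\frac1n\sum\bar p_{ij}$, summed over a set of pairs, the *mass* of that set. Let $n_i$ be the number of other examples in class $c_i$.

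- Pairs with equal tags have expected mass $\eta$.
- In the fine case, row $i$ puts weight at most $e^{a_0}n_i/(n-1)$ on its own class. For an ordinary class, this has expectation at most $e^{a_0}/(MR_0)=\eta$. Exceptional classes have probability $\eta$, so same-class pairs have expected mass at most $2\eta$.
- In the coarse case, row $i$ puts weight at most $\frac{n-1}{n-1+e^{a_0}n_i}\le\frac{n}{e^{a_0}(1+n_i)}$ on other classes. For an ordinary class, (9) bounds the expectation by $\eta/(1-\eta)$. So different-class pairs have expected mass at most $2\eta$.

On all remaining pairs, $f_{ij}'$ equals $-a'-b'$ in the fine case and $-b'$ in the coarse case. Also $f_{ii}'=0$ and $|a'|,|b'|\le1$. Since $3e^3<61$, equation (2) gives

$$
\mathbb E_{\rm fine}\sup_\theta\Big|\mathcal L'+\frac{\cos\theta}{\sqrt2}\Big|\le61\eta,\qquad
\mathbb E_{\rm coarse}\sup_\theta\Big|\mathcal L'-\frac{\sin\theta}{\sqrt2}\Big|\le61\eta. \tag{10}
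$$

**Conclusion of (a).** By Markov's inequality, each supremum in (10) is below $1/4$ with probability at least $0.975$. At every $\theta$, one of $|\cos\theta|/\sqrt2$ and $|\sin\theta|/\sqrt2$ is at least $1/2$. So in one of the two cases, the corresponding quantity at $\hat\theta$ is at least $1/2$ with probability at least $1/2-1/n$.

In that case, $|\mathcal L'(\hat\theta)|>1/4$ with probability at least $0.475-1/n\ge2/5$. Averaging yields a fixed instance with this property. Finally, $(2/5)/16>1/49$.

**Inexact answers.** Replace the class vectors by unit vectors, in their own subspace, whose mutual inner products lie in $[0,\delta/\beta]$. Random sign vectors with a small common component provide these in dimension $O(\beta^2\delta^{-2}\log n)$.

Each new logit is a convex combination of logits of the form above, so Assumption 3.1 persists. Logits and first derivatives move by at most $\delta$, so the original answers remain valid reports. The derivative $\mathcal L'$ moves by at most $\delta+(e^\delta-1)\le3\delta$, which proves the variant stated in Section 3.3.

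**An SGD bound.** Under Assumption 3.1, $\mathcal L$ is $3$-smooth and $|\mathcal L|\le2\beta$. Suppose a gradient estimator has norm at most $G$ and conditional bias at most $\epsilon/2$. Summing the descent inequality for SGD with step $\gamma$ gives

$$
\frac1T\sum_{r<T}\mathbb E\|\nabla\mathcal L(\theta_r)\|^2\le\frac{8\beta}{\gamma T}+\frac{\epsilon^2}4+3\gamma G^2\le\frac{3\epsilon^2}4 \tag{11}
$$

for $\gamma=\epsilon^2/(12G^2)$ and $T=\lceil384\beta G^2/\epsilon^4\rceil$. We output a uniformly random iterate.

**Proof of (b).** At each step, draw a uniform anchor $i$ and a negative $j$ within total variation $\epsilon/4$ of $p_{i\cdot}$. Then $\nabla f_{ij}-\nabla f_{ii}$ meets the conditions of (11) with $G=2$. There are three ways to draw $j$.

1. Algorithm 1 does so with the width given in Lemma 3.2.
2. Comparing all pairs has width less than $n$.
3. The Gram matrix of all embeddings at the current $\theta$ can be recovered with width $d\lceil\log_2n\rceil$. Merge sets of examples along a balanced binary tree. In each of two sibling sets, use the known Gram matrix to select at most $d$ spanning vectors. Compare their owners across the two sets. All other cross products follow by linearity. This determines $p_{i\cdot}$, and one more comparison supplies $\nabla f_{ij}$.

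Choose the cheapest of the three and multiply its width by $T$. ∎

## F Proof of Theorem 4.1

**Upper bounds.** Use $\hat g_i-\nabla f_{ii}$ with a uniform anchor, and write $\xi=\sqrt t(1-1/t)^{k+1}$. Since $Z_i\ge e^{-\beta}$, Lemma 3.3 bounds the bias by $\xi+\epsilon/4$ when $tB=8e^{2\beta}/\epsilon$.

For a symmetric instance and any $A\subseteq[n]$,

$$
\sum_{i\in A}\sum_{j\in\sigma(A)}f_{ij}=\beta\Big\|\sum_{i\in A}\phi_i\Big\|^2\ge0. \tag{12}
$$

Take $A=\{i:Z_i\le z\}$. Jensen's inequality and (12) give

$$
|A|^2\le\sum_{i\in A}\sum_{j\in\sigma(A)}e^{f_{ij}}\le|A|(nz+2e^\beta).
$$

The bias is therefore at most $\xi+2z+4e^\beta/n+2e^\beta/(tBz)$. With $z=\epsilon/32$, $n\ge64e^\beta/\epsilon$ and $tB=512e^\beta/\epsilon^2$, this is at most $\xi+\epsilon/4$. The choice $t=1$, $k=0$ in (11) proves the claim after Corollary 3.7.

For the theorem, take $k=\lfloor(\log n)/30\rfloor$ and $t=k/\log k$. Then $\xi\le k^{-1/2}\le\epsilon/4$, and (11) applies with $G=2^{k+1}$. For large $\beta$, we have $T\le n^{0.05}$ and $(\log n)^2\le B\le n^{0.4}$.

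Draw all anchors and negatives in advance. The probability that two steps share an example, or that some step has more than $2B$ negatives, is at most

$$
T^2(B+1)^2/m+Te^{-B/3}=o(1).
$$

In that event, output $\theta_0$. Since $\|\nabla\mathcal L\|\le2$, this adds $o(1)$ to (11). The resulting algorithm is single-pass and $\epsilon$-accurate, with batch size at most $2B+1$.

**Lower bounds.** The symmetric case follows from Theorem 3.6(a). For two encoders, suppose $1\le B\le\min\{n,e^{2\beta}\}/(\log n)^C$. Set

$$
\eta=10^{-4},\quad J=\lceil2\log_2n\rceil,\quad R_1=\lceil3J^6/\eta^2\rceil,\quad R_0=R_1/\eta,\quad e^{a_0}=R_0/\eta,\quad\lambda=\eta/B.
$$

Also put $D=2J+1+R_0$, $\rho=(1-\eta)/R_0$ and $\Upsilon=e^{2\beta-2a_0-5}$. For large $C$, both $\Upsilon\lambda$ and $(n-1)\lambda\rho$ are at least $1/\eta$. In particular, $\beta\ge a_0+4$.

Give each anchor an independent uniform class $c_i\in[D]$. Independently, make each example a *hub* with probability $\lambda$. Give each hub a class $c'_j$ drawn from $q^{R_0}$ (fine) or from $q^{R_1}$ padded with zeros (coarse). Define $a(\theta)$ from $a_0$ as in Appendix E, and let

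$$
b(\theta)=\beta-a_0-3+\frac{\cos\theta}{\sqrt2},\qquad\mu=\frac{a_0+2}\beta,\qquad\phi_i=\sqrt{1-\mu}\,e_0+\sqrt\mu\,e_{c_i}.
$$

For a non-hub, set $\psi_j=-e_0$. For a hub, set

$$
\psi_j=\frac{b}{\beta\sqrt{1-\mu}}\,e_0+\frac a{\beta\sqrt\mu}\,e_{c'_j}+w(\theta)e_*,
$$

where $w>0$ makes the norm one. This is possible because $0<b<\beta(1-\mu)$ and $0<a<\beta\mu$. The dimension is $D+2=O(\log^6n)$.

Hub logits equal $b+a\mathbf 1[c_i=c'_j]$. The other logits are constant and at most $-\beta+a_0+2$. So Assumption 3.1 holds.

*The transcripts are close.* Treat unused examples as singleton batches. Except with probability $n(B\lambda)^{J+1}\le1/n$, each batch has at most $J$ hubs. Condition on such a set of hubs.

The answers in a batch depend only on the equality pattern of its labels. The probability that its hub labels are constant on the blocks of a given partition is a product of power sums of degree at most $J$. By Möbius inversion, the hub pattern has the same law in both cases. The anchor labels are uniform, so the joint pattern does too. Batches are independent, and hence the transcripts are within total variation $1/n$.

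*The gradients differ.* Let $\bar p_{ij}$ be the softmax with the trigonometric terms removed, so that $p_{ij}\le e^2\bar p_{ij}$. Define mass as in Appendix E. Row $i$ contains $H\sim\mathrm{Bin}(n-1,\lambda)$ hubs, of which $H'$ have class $c_i$. We use (9) together with $1/X\le2/(1+X)$ for $X\ge1$.

- Non-hubs have row weight at most $\min\{1,n/(\Upsilon H)\}$. Their expected mass is at most $\mathbb P(H=0)+2/(\Upsilon\lambda)\le3\eta$.
- In the coarse case, $c_i$ lies in the support of the hub law with probability at most $2\eta$. So same-class hubs have expected mass at most $2\eta$.
- In the fine case, $c_i$ is exceptional with probability at most $\eta$. Otherwise $H'\sim\mathrm{Bin}(H,\rho)$ given $H$, and other-class hubs have row weight at most $\min\{1,H/(e^{a_0}H')\}$. Their expected mass is at most $\eta+e^{-(n-1)\lambda\rho}+2/(e^{a_0}\rho)\le5\eta$.

On the remaining pairs, $f'_{ij}$ equals $\cos\theta/\sqrt2$ in the fine case and $-\sin\theta/\sqrt2$ in the coarse case. Every other $f'_{ij}$ differs from this value by at most one. The positive terms contribute at most the fraction of hubs, whose expectation is at most $\eta$.

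Since $1+8e^2<61$, (10) holds with $-\mathcal L'$ in place of $\mathcal L'$. The argument following (10) completes the proof. ∎

## G Proof of Theorem 4.2

**(a)** We may assume that $n$ is large, since otherwise the bound is nonpositive. Take $S,J,M$ from (4), and set $\eta=1/(2\beta)$, $R_1=\lceil3J^6/\eta^2\rceil$, $R_0=R_1\lceil e^\beta\rceil$ and $\Gamma=MR_1$. Draw fine or coarse classes as in Appendix E, and let $\phi_i=\psi_i=e_{c_i}$. Then

$$
\mathcal L+\beta=\frac1n\sum_iY_i,\qquad Y_i=\log\Big(1+\frac{(e^\beta-1)n_i}{n-1}\Big)\in[0,\beta].
$$

In the fine case, Jensen's inequality gives $\mathbb EY_i\le\eta\beta+\log2<2$.

In the coarse case, $e^\beta\le n$ implies $e^{Y_i}\ge e^\beta(1+n_i)/(2n)$. Therefore

$$
(\beta-\log\Gamma-Y_i)_+\le\min\Big\{\beta,\frac{2n}{\Gamma(1+n_i)}\Big\}.
$$

By (9), this has expectation at most $\eta\beta+2=5/2$. Markov's inequality now shows that, with probability at least $0.96$, a coarse encoder has loss at least $\beta-\log\Gamma-225$ above that of a fine one.

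Let the two candidates be independent encoders in orthogonal subspaces, one fine and one coarse. Only occupied classes need coordinates, so $d\le2n$. Apply Lemma 3.5 to one candidate at a time, treating the other as internal randomness. The two orderings then give transcripts within total variation $4/n$.

For one ordering, the algorithm picks the coarse encoder with probability at least $1/2-2/n$. Hence it incurs the stated gap with probability at least $0.46-2/n\ge2/5$, and averaging fixes an instance. Finally, $\log\Gamma-\log K$ is $O(\sqrt{\log n})$ in general and $O(\log\log n)$ for nonadaptive algorithms.

**(b)** Jensen's inequality gives $\mathcal L_K\le\mathcal L$. Let $A$ be the set of anchors having at most $m/\beta^2$ negatives with $f_{ij}\ge-1$. Each row of the sum in (12) is at most $-|A|+(\beta+1)(n/\beta^2+2)$. Since $\beta^2\le n$, it follows that $|A|\le6n/\beta$.

Fix $i\notin A$, and consider two cases.

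- If $Z_i\ge\beta e^\beta/K$, then Chebyshev's inequality and $\mathrm{Var}\,\hat Z_i\le e^\beta Z_i/K$ give $Z_i/\hat Z_i\le2$, except with probability $4/\beta$.
- Otherwise, note that the number of sampled negatives with $f_{ij}\ge-1$ is binomial with mean at least $K/\beta^2\ge\beta$. Except with probability $4/\beta$, it is at least half its mean. Then $\hat Z_i\ge1/(2e\beta^2)$, so $Z_i/\hat Z_i\le2e\beta^3e^\beta/K$.

The excluded events have total probability at most $10/\beta$ over the anchor and its negatives, and $\log(Z_i/\hat Z_i)\le2\beta$ always. Hence

$$
\mathcal L-\mathcal L_K\le(\beta-\log K)_++3\log\beta+\log(2e)+20,
$$

which proves (b). ∎
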